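# The Continuous-Time Limit of the Robust Orlicz Risk: A Hidden Obstacle in a Photovoltaic Model

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yoshioka and Tsujimura built a recursive utility from the robust Orlicz risk and formally derived a limiting game that involves the Orlicz function only through two derivatives at 1. We determine the actual limit for their photovoltaic model, with constant demand and a nonempty initial battery, after adding arbitrary nonnegative Borel costs of the cloud cover. Along partitions avoiding an at most countable set of times, the recursion converges to a game in which nature may also stop and collect an obstacle. The obstacle depends on the Orlicz function at infinity and vanishes for bounded costs. For every smooth Orlicz function, some terminal cost makes the limit finite and strictly larger than the formal one. For an asymptotically linear Orlicz function, a time-independent running cost, and no terminal cost, the obstacle is proportional to a relative form bound.

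## 1. INTRODUCTION

### 1.1. Background

Operators of renewable energy systems face random weather and an imperfect model of that weather. The robust Orlicz risk [1] evaluates both. Yoshioka and Tsujimura [2] nested it over short time steps to control a photovoltaic system. A Taylor expansion led them to a Hamilton–Jacobi–Bellman (HJB) equation, of the type known from homothetic robust control [3], and to an associated game. They observed that the Orlicz function $\Phi$ then matters only through $\Phi'(1)$ and $\Phi''(1)$. Convergence of the recursion was not proved.

Such a reduction to local derivatives is the standard picture of continuous-time recursive utility [4,5]. Convergence theorems support it for Kreps–Porteus utility [6], rescaled monetary risk measures [7], and transport-penalized evaluations of bounded payoffs [8]. Backward equations with the limiting nonlinearity have been studied for unbounded data [9]. These results do not identify the limit of the Orlicz recursion for unbounded costs, such as shortage penalties that diverge under a fully clouded sky.

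### 1.2. Contribution

We ask whether the limit really forgets the rest of $\Phi$. To the best of our knowledge, this question has not been studied. The results are:

- ✓ The limit of the recursion, with an obstacle that the expansion misses.
- ✓ A criterion for the formal limit to be correct, and formulae for the obstacle.
- ✓ Explicit obstacles for two fitted cloud cover models.

#### 1.2.1 Continuous-Time Limit

We prove convergence, along the admissible partitions of Section 3.2, for each control and for the optimal value. Neither continuity of the costs nor smoothness of a value function is assumed. The bounded case justifies the game of [2].

#### 1.2.2 Obstacle

For time-independent costs, the obstacle lifts the terminal cost to a minimum level. The closest phenomenon known to us is the facelift in utility maximization [10], which concerns a vanishing horizon rather than a vanishing time step. Our form-bound formula adapts the link between Hardy inequalities and instantaneous blow-up found in [11,12].

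#### 1.2.3 Application

For asymptotically linear $\Phi$, the inverse square of the clear-sky fraction is the critical running cost. We calculate its obstacle.

#### 1.2.4 Organization of The Paper

**Section 2** describes the model, **Section 3** states the results, and **Section 4** applies them. **Section 5** concludes. The proofs are in the **Appendices**.

## 2. STOCHASTIC MODEL

### 2.1. Cloud Cover

Fix $T>0$. Let $(\mathcal F_t)$ be the augmented filtration of a Brownian motion $B$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. As in [2], the cloud cover follows

$$dX_t=r(a-X_t)dt+\sigma X_t(1-X_t)dB_t,\qquad X_0=x_0\in(0,1),\tag{1}$$

with $r,\sigma>0$ and $0<a<1$. Its stationary law is denoted by $m$. We use the following ultracontractivity estimate, of a classical kind [13] (proved in **Appendix A**).

**Lemma 1** *For each $\delta>0$, the transition densities of $X$ with respect to $m$ over times $t\ge\delta$ lie between two positive constants.*

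### 2.2. Battery Storage and Costs

The stored energy follows $dY_t=(f(t,X_t)-u_t)dt$ with $Y_0\in(0,\bar Y]$, where $f\ge0$ is bounded and Borel. Fix $U>0$. The set $\mathcal A$ consists of the progressively measurable discharges $u$ that keep $Y$ in $[0,\bar Y]$ and satisfy

$$u=0\ \ (Y=0),\qquad 0\le u\le U\ \ (0<Y<\bar Y),\qquad f\le u\le U\vee f\ \ (Y=\bar Y).$$

With a constant demand $\lambda\in[0,U]$ and weights $w_1,w_2\ge0$, set $\ell(u)=\frac12(\lambda-u)_+^2+\frac{w_1}2(U-u)_+^2$. The cumulative and terminal costs are

$$A^u_t=\int_0^t\big\{\ell(u_s)+w_2\mathbb I(Y_s=0)+V(s,X_s)\big\}ds,\qquad \xi=g(X_T).\tag{2}$$

The weather costs $V,g\ge0$ are arbitrary Borel functions. The application in [2] has $V=g=0$.

### 2.3. Model Uncertainty

Let $\mathcal B$ be the set of progressively measurable $\phi$ for which $\int_0^T\phi_s^2ds$ is bounded. The measure $\mathbb Q(\phi)$ gives $B$ the drift $\phi$. For an uncertainty aversion $\eta>0$ and an $\mathcal F_{t'}$-measurable $\Gamma\ge0$, the entropy variational formula reads

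$$\operatorname*{ess\,sup}_{\phi\in\mathcal B}\mathbb E^{\mathbb Q(\phi)}_t\Big[\Gamma-\int_t^{t'}\frac{\phi_s^2}{2\eta}ds\Big]=\frac1\eta\ln\mathbb E_te^{\eta\Gamma}.\tag{3}$$

This is standard for bounded $\Gamma$ (cf. [14]) and extends by monotone convergence.

## 3. ORLICZ RISK AND ITS LIMIT

### 3.1. Recursive Utility

An Orlicz function here is a convex, strictly increasing $\Phi:[0,\infty)\to[0,\infty)$ that is $C^2$ on $(0,\infty)$, with $\Phi(0)=0$ and $\Phi(1)=1$. The robust Orlicz risk of $Z\ge0$ is the smallest $h$ for which (3) is at most 1 when $\Gamma=\Phi(Z/h)$. It therefore equals

$$\|Z\|_t=\operatorname{ess\,inf}\{h>0\ \ \mathcal F_t\text{-measurable}:\mathbb E_t\Theta(Z/h)\le1\},\qquad \Theta(z)=\frac{e^{\eta\Phi(z)}-1}{e^\eta-1},\tag{4}$$

with the value $+\infty$ allowed. On a partition $\pi=\{0=t_0<\dots<t_N=T\}$ with mesh $|\pi|$, the recursive utility of a control is

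$$\Psi_N^{\pi,u}=\xi,\qquad \Psi_i^{\pi,u}=\big\|A^u_{t_{i+1}}-A^u_{t_i}+\Psi^{\pi,u}_{i+1}\big\|_{t_i}.\tag{5}$$

Equation (11) of [2] is the dynamic programming form of $\inf_u\Psi_0^{\pi,u}$, written with equality in (4). A positive root of that equality, when one exists, coincides with (4).

Define the net uncertainty aversion, two conjugate exponents, and a discount factor by

$$\eta'=\frac{\Theta''(1)}{\Theta'(1)}=\eta\Phi'(1)+\frac{\Phi''(1)}{\Phi'(1)},\quad p=1+\eta',\quad q=\frac p{p-1},\quad \beta_t=e^{-\int_0^t\phi_s^2ds/(2\eta')}.$$

For a deterministic obstacle $G\ge0$, set

$$J(A,\xi,G)=\sup_{\phi\in\mathcal B}\ \sup_{\tau\le T}\ \mathbb E^{\mathbb Q(\phi)}\Big[\int_0^\tau\beta_s\,dA_s+\beta_\tau\max\{G(\tau),\xi\,\mathbb I(\tau=T)\}\Big],\tag{6}$$

where $\tau$ ranges over stopping times. If $G=0$, then $\tau=T$ is optimal. Thus $\inf_uJ(A^u,\xi,0)$ is the game (17) of [2] with a terminal cost. We call it the *formal value*.

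### 3.2. Continuous-Time Limit

The *tail index* of $Z\ge0$ is

$$\operatorname{ind}(Z)=\inf\{h>0:\mathbb E\,\Theta(Z/h)<\infty\}\in[0,\infty].$$

It is monotone, positively homogeneous, subadditive, and zero on bounded variables. For an interval $I\subset[0,T]$, let $C(I)=\int_IV(s,X_s)ds+\xi\,\mathbb I(T\in I)$. Set

$$\theta(t)=\lim_{\delta\downarrow0}\operatorname{ind}C\big([t-\delta,t+\delta]\cap[0,T]\big),\qquad \bar\theta(t)=\max_{t\le s\le T}\theta(s).\tag{7}$$

The maximum exists because $\theta$ is upper semicontinuous. A partition is *admissible* if $\bar\theta:[0,T]\to[0,\infty]$ is continuous at its interior nodes. As $\bar\theta$ is monotone, at most countably many times are excluded. Our main result is proved in **Appendices B** and **C**.

**Proposition 1** *If $\bar\theta(0)=\infty$, then $\Psi_0^{\pi,u}=\infty$ for every $u\in\mathcal A$ and every admissible $\pi$. If $\bar\theta(0)<\infty$, then along admissible partitions with $|\pi|\to0$,*

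$$\Psi_0^{\pi,u}\to J(A^u,\xi,\bar\theta)<\infty\quad(u\in\mathcal A),\qquad \inf_{u\in\mathcal A}\Psi_0^{\pi,u}\to\inf_{u\in\mathcal A}J(A^u,\xi,\bar\theta).\tag{8}$$

For bounded $V$ and $g$ we have $\bar\theta=0$, so the formal value is the limit along all partitions. The obstacle has a simple origin. If a step contains $t$ in its interior and $h<\theta(t)$, the Taylor remainder of $\Theta(Z/h)$ has infinite expectation, however short the step is. This forces a floor on the utility. Proposition 1 shows that this floor is the only effect of the tails that survives in the limit.

**Remark 1** Formally, (6) corresponds to $\max\{\mathcal H[\Psi],\bar\theta-\Psi\}=0$, where $\mathcal H[\Psi]=0$ is the HJB equation of [2] with the cost (2). We work with game values and make no regularity claim for this equation.

### 3.3. The Obstacle

The next two propositions are proved in **Appendix D**.

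**Proposition 2** *Let $V$ be independent of time. Then $\bar\theta$ is the constant $\theta_*=\theta(T)$, so every partition is admissible. If $\theta_*<\infty$, then for every $u\in\mathcal A$,*

$$J(A^u,\xi,\theta_*)=J(A^u,\xi\vee\theta_*,0),\qquad J(A^u,\xi,\theta_*)^p\ge J(A^u,\xi,0)^p+\mathbb E(\theta_*^p-\xi^p)_+.\tag{9}$$

*In that case, the optimal values converge to the formal value if and only if $g\ge\theta_*$ almost everywhere.*

For Borel $V_0\ge0$, the *relative form bound* $b(V_0)\in[0,\infty]$ is the infimum of those $b>0$ for which some constant $K$ satisfies

$$\int V_0\varphi^2dm\le b\,\mathcal E(\varphi)+K\int\varphi^2dm\quad\text{for all }\varphi\in C_c^\infty(0,1),$$

where $\mathcal E(\varphi)=\frac12\int\sigma^2x^2(1-x)^2(\varphi')^2dm$.

**Proposition 3** *Let $g=0$ and $V(t,x)=w(t)V_0(x)$ with $w$ positive and continuous. Then $\bar\theta(t)=\theta_0\max_{[t,T]}w$ for a constant $\theta_0\in[0,\infty]$, and:*

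*(a) If $\Phi(z)/z\to\mu<\infty$ as $z\to\infty$, then $\theta_0=\eta\mu\,b(V_0)$.*

*(b) If $\Phi(z)/z^s$ is eventually nondecreasing for some $s>1$, then $\theta_0\in\{0,\infty\}$.*

*For terminal costs, every finite positive obstacle occurs:*

*(c) For any Orlicz function $\Phi$ and any $c>0$, the costs $V=0$ and*

$$g(x)=c\,\Phi^{-1}\Big(\frac{2r(1-a)}{\eta\sigma^2}\,\frac x{1-x}\Big)$$

*give $\theta_*=c$. The limit of the optimal values is finite and strictly exceeds the formal value.*

Case (a) includes pure uncertainty aversion, $\Phi(z)=z$. Case (b) includes the superlinear power and exponential functions of [2].

## 4. APPLICATION

### 4.1. Shortage Penalty

Let $V(x)=(1-x)^{-\alpha}$ with $\alpha>0$, let $g=0$, and assume $\Phi(z)/z\to\mu<\infty$. **Appendix E** shows that the formal value is finite for every $\alpha$, whereas

$$\theta_*=\begin{cases}0&(\alpha<2),\\[2pt] \dfrac{2\eta\mu\sigma^2}{r^2(1-a)^2}&(\alpha=2),\\[6pt] \infty&(\alpha>2).\end{cases}\tag{10}$$

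For $\alpha=2$, the limit carries the terminal cost $\theta_*$ although the recursion has none. Changing $\Phi$ only on $(2,\infty)$ can make $\mu$, and hence the limit, arbitrarily large. Two Orlicz functions that agree on $[0,2]$ can therefore give different finite limits.

### 4.2. Study Sites

**Table I** evaluates (10) and Proposition 3(c) with $\eta=0.1$ and the parameters fitted in [2]. Time is measured in days.

**TABLE I.** OBSTACLES AT THE TWO SITES.

| Site | $r$ | $a$ | $\sigma$ | $\theta_*$ for $\Phi=z$, $V=(1-x)^{-2}$, $g=0$ | $\theta_*$ for $\Phi=z^{3/2}$, $V=0$, $g=(\frac x{1-x})^{2/3}$ |
|---|---|---|---|---|---|
| Kyoto | 0.602 | 0.709 | 2.04 | 27.1 | 1.12 |
| Kanazawa | 0.580 | 0.766 | 2.27 | 55.9 | 1.53 |

These values bound the recursive utility from below for every control, partition, and horizon.

## 5. CONCLUSION

In this model, the limit along admissible partitions retains two features of the Orlicz function. Its derivatives at 1 determine the game, and its growth at infinity determines an obstacle. Convergence rates, partitions with a node at a jump of $\bar\theta$, and unbounded costs that depend on the control are not treated here.

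# APPENDICES

The letter $K$ denotes a positive constant that may change between lines and never depends on the partition.

## A. Proof of Lemma 1

By Itô's formula, $\Lambda=\sigma^{-1}\ln(X/(1-X))$ solves $d\Lambda=-H'(\Lambda)dt+dB$, where

$$H(z)=\frac r{\sigma^2}\big(ae^{-\sigma z}+(1-a)e^{\sigma z}\big)-\frac{r(2a-1)}\sigma z-\ln\cosh\frac{\sigma z}2+\text{const}\ \ge0.\tag{11}$$

The drift points inward for large $|z|$, so there is no explosion, and $m\propto e^{-2H}dz$. The function $W=\frac12(H'^2-H'')$ satisfies $W\ge cH^2-K$ for some $c>0$. By Girsanov's theorem, the transition density with respect to $m$ is the symmetric function

$$\rho_t(z,z')=Kt^{-1/2}e^{H(z)+H(z')-(z-z')^2/(2t)}\,\mathbb E\big[e^{-\int_0^tW}\big],$$

where $W$ is evaluated along a Brownian bridge from $z$ to $z'$. For fixed $t$, it is at most $Ke^{H(z)+H(z')}$ and is bounded away from zero on compact sets.

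Let $\mathcal L$ be the generator and let $k(s)=(s/t)^2$ on $[0,t]$. Then

$$(\partial_s+\mathcal L)e^{kH}\le(k'H-kW)e^{kH}\le\big(K+c^{-1}t^{-2}\big)e^{kH}.$$

Since $k(0)=0$, localization and Fatou's lemma give $\sup_z\mathbb E[e^{H(\Lambda_t)}|\Lambda_0=z]<\infty$. Now write

$$\rho_{3t}(z,z')=\iint\rho_t(z,y)\rho_t(y,y')\rho_t(z',y')\,m(dy)m(dy').$$

The upper bound follows at once. The moment bound also gives a compact set that contains $\Lambda_t$ with probability at least $1/2$ from every starting point. Restricting $y,y'$ to it gives the lower bound. Both bounds pass to later times by the Chapman–Kolmogorov equation. ∎

## B. Auxiliary Results

Write $\|\cdot\|_i=\|\cdot\|_{t_i}$ and $\mathbb E_i=\mathbb E_{t_i}$. The map $\|\cdot\|_t$ is monotone and conditionally sublinear, and it fixes nonnegative $\mathcal F_t$-measurable variables. For $\mathcal F_t$-measurable $h>0$, convexity of $\Theta$ and $\Theta(0)=0$ give

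$$\min\{1,\mathbb E_t\Theta(Z/h)\}\le\|Z\|_t/h\le\max\{1,\mathbb E_t\Theta(Z/h)\}.\tag{12}$$

In particular, if $Z_n\ge0$ are uniformly bounded and tend to 0 in probability, then $\sup_t\mathbb E\|Z_n\|_t\to0$. Set $F_h(z)=e^{\eta\Phi(z/h)}$ and $\nu=\Theta'(1)$.

The first lemma shows that nesting changes the tails by at most an additive constant, whatever the number of steps.

**Lemma B1** *There is $\kappa=\kappa(\Phi,\eta)$ with the following property. Let $\psi_i\ge0$ be $\mathcal F_{t_i}$-measurable and $c_i\ge0$ be $\mathcal F_{t_{i+1}}$-measurable, with $\psi_i\le\|c_i+\psi_{i+1}\|_i$. Put $\Sigma_i=\sum_{j=i}^{N-1}c_j+\psi_N$. Then, for constant $h>0$ and $\mathcal F_{t_i}$-measurable $x\ge0$,*

$$F_h(x+\psi_i)\le\mathbb E_iF_h(x+\Sigma_i+\kappa h).\tag{13}$$

*Moreover, $\|\Sigma_i\|_i\le h$ implies $\psi_i\le4\kappa h$.*

*Proof.* By scaling, take $h=1$ and $F=F_1$. We claim that, for large $\kappa\ge4$ and all $x,z\ge0$ and $y\ge\kappa$,

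$$\frac{F(x+yz)}{F(x+y)}\ge1+\frac\gamma\nu(\Theta(z)-1),\qquad \gamma:=\eta y\Phi'(x+y)\ge\eta\kappa.\tag{14}$$

By convexity, the left side is at least $e^{\gamma(z-1)}$. For $z\le2$ it thus suffices to have $(e^{\gamma(z-1)}-1)/\gamma\ge(\Theta(z)-1)/\nu$. The left side here is nondecreasing in $\gamma$. For a fixed $\gamma>\eta'$, Taylor's formula gives the inequality in a neighborhood of $z=1$. Outside this neighborhood, as $\gamma\to\infty$, the left side tends uniformly to $0$ for $z<1$ and to $\infty$ for $z>1$. This settles $z\le2$.

For $z\ge2$, the logarithm of the left side of (14) is at least $\gamma$. By superadditivity of $\Phi$, it is also at least $\eta\Phi(y(z-1))\ge2\eta\Phi(z)$. The left side is therefore at least $e^{\gamma/2}F(z)$. The right side is at most $(1+K\gamma)F(z)$, which proves (14) for large $\kappa$.

Let $Z=c_i+\psi_{i+1}$. For rational $y\ge\kappa$ we have $\mathbb E_i\Theta(Z/y)>1$ on $\{\psi_i>y\}$, so (14) gives $F(x+y)\le\mathbb E_iF(x+Z)$ there. Hence

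$$F(x+\psi_i\vee\kappa)\le\mathbb E_iF(x+c_i+\psi_{i+1}\vee\kappa),$$

which is trivial on $\{\psi_i\le\kappa\}$. Iteration gives (13).

Finally, if $\|\Sigma_i\|_i\le h$, then (13) and convexity give

$$F_{2h}(\psi_i)\le e^{\eta\Phi(2\kappa)/2}\,\mathbb E_i\big[F_h(\Sigma_i)^{1/2}\big]\le e^{\eta\Phi(2\kappa)},$$

so $\psi_i\le4\kappa h$. ∎

**Lemma B2** *Let $\Delta_i\in[0,L]$ and $e_i\ge0$ be $\mathcal F_{t_i}$-measurable, with $\Delta_N=0$ and $\Delta_i\le e_i+\|\Delta_{i+1}\|_i$. Then*

$$\Delta_0\le(2+8\kappa)\big\|L\wedge\textstyle\sum_ie_i\big\|_0.$$

*For fixed $L$, this bound tends to 0 if $\mathbb E\sum_ie_i\to0$.*

*Proof.* Let $\iota$ be the first $i$ with $\sum_{j\le i}e_j>L$, or $\infty$ if there is none. Set $d_i=e_i\mathbb I(i<\iota)+L\,\mathbb I(i=\iota)$ and $\psi_i=\|\Delta_{i+1}\|_i\mathbb I(i<\iota)$, with $d_N=\psi_N=0$. Then $\Delta_i\mathbb I(i\le\iota)\le d_i+\psi_i$, so $\psi_i\le\|d_{i+1}+\psi_{i+1}\|_i$. Lemma B1 gives $\Delta_0\le(1+4\kappa)\|\sum_id_i\|_0$, and $\sum_id_i\le2(L\wedge\sum_ie_i)$. ∎

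We next treat bounded data. Let $A$ be continuous, adapted, and nondecreasing with $A_0=0$, and let $A_T$ and $\xi\ge0$ be bounded. A *step obstacle* has dates $0\le s_1<\dots<s_n=T$ and values $G_1\ge\dots\ge G_n>0$, with $G(t)=G_j$ for the first $j$ such that $s_j\ge t$. Define $R$ backward from $R_{T+}=\xi$ by

$$R_{s_j}=G_j\vee R_{s_j+},\qquad R_t^p=\mathbb E_t\Big[R_{s_j}^p+p\int_t^{s_j}R_s^{p-1}dA_s\Big]\quad(s_{j-1}<t\le s_j),\tag{15}$$

where the first interval is $[0,s_1]$.

The map $v\mapsto pv^{1/q}$ is increasing and Lipschitz on $[G_n^p,\infty)$. In the Picard iteration for $R^p$, the $k$th difference is thus at most $K^{k+1}\mathbb E_t(A_{s_j}-A_t)^k/k!$. Hence each interval carries a unique bounded continuous solution, and $R\ge G$. The same iteration shows that $R_t^p$ is monotone and $L^1$-Lipschitz in its terminal value.

**Lemma B3** *For such data:*

*(a) $R_0=J(A,\xi,G)$.*

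*(b) With $G^\delta(t)=G((t-\delta)_+)$, we have $J(A,\xi,G^\delta)\to J(A,\xi,G)$ as $\delta\downarrow0$.*

*(c) Put $\hat R_i=R_{t_i}$ for $i<N$, $\hat R_N=\xi$, and $c_i=A_{t_{i+1}}-A_{t_i}$. The errors*

$$e_i=\big|\max\{G(t_i),\|c_i+\hat R_{i+1}\|_i\}-\hat R_i\big|$$

*satisfy $\mathbb E\sum_ie_i\to0$ as $|\pi|\to0$.*

*Proof.* (a) The product of $\beta$ and the density process of $\mathbb Q(\phi)$ is

$$M=\exp\Big(\int\phi\,dB-\frac q2\int\phi^2ds\Big).$$

Since $M^q$ is a positive local martingale starting at 1,

$$\mathbb EM_\tau^q\le1,\qquad \mathbb P(\sup_tM_t>y)\le y^{-q}.\tag{16}$$

Between dates, martingale representation and Itô's formula give $dR=-dA-\frac{\eta'\zeta^2}{2R}dt+\zeta\,dB$ for some $\zeta$. The drift of $MR+\int M\,dA$ is therefore

$$-\frac{MR}{2\eta'}\Big(\phi-\frac{\eta'\zeta}R\Big)^2.$$

The jumps of this process just after the dates are nonpositive, and it is dominated by the integrable variable $K\sup_tM_t$. Hence $J\le R_0$.

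Equality holds for $\phi=\eta'\zeta/R$ if we stop at the first date with $R_{s_j+}<G_j$, or at $T$ if there is none. Switching this $\phi$ off when $\int\phi^2ds$ reaches $k$ gives elements of $\mathcal B$. Fatou's lemma as $k\to\infty$ gives $J\ge R_0$.

(b) The dates $s_j<T$ move to $s_j+\delta$. Let $R^\delta$ be the corresponding solution. Suppose that $R^\delta_{s_{j+1}}\to R_{s_{j+1}}$ in $L^1$, which holds at $T$. The Lipschitz property on $(s_j+\delta,s_{j+1}]$ gives $R^\delta_{s_j+\delta}\to G_j\vee R_{s_j+}=R_{s_j}$ in $L^1$. Since $A_{s_j+\delta}-A_{s_j}\to0$, (15) gives $R^\delta_{s_j}\to R_{s_j}$. Backward induction and (a) prove the claim.

(c) Consider first a step, other than the last, for which $[t_i,t_{i+1})$ contains no date. Between dates, $R^p+p\int R^{p-1}dA$ is a bounded continuous martingale. Let $\mathcal N_i$ be its increment over the step. The ratio $z=(c_i+\hat R_{i+1})/\hat R_i$ lies in a fixed compact subset of $(0,\infty)$, and the choice of $p$ gives

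$$\Theta(z)-1=\frac\nu p(z^p-1)+o((z-1)^2).$$

Also, $(z-1)^2\le K(c_i^2+\mathcal N_i^2)$ and $\hat R_i^p(z^p-1)=\mathcal N_i+o(1)c_i$. By uniform continuity of the paths between dates,

$$\Big|\Theta(z)-1-\frac{\nu\mathcal N_i}{p\hat R_i^p}\Big|\le\omega_\pi(c_i+\mathcal N_i^2),$$

where $\omega_\pi$ is independent of $i$, uniformly bounded, and tends to 0 almost surely. Since $\hat R_i\ge G(t_i)$, (12) yields $e_i\le K\mathbb E_i[\omega_\pi(c_i+\mathcal N_i^2)]$. Sums of squared increments of a bounded martingale are bounded in $L^2$ [15, Lemma 1.5.9]. The expected sum of these errors thus tends to 0.

At most $n$ steps remain, one for each date $s_j$ when the partition is fine. On such a step, $G(t_i)=G_j$ and $\hat R_i\to G_j\vee R_{s_j+}$. Both $c_i+\hat R_{i+1}$ and $\mathbb E_iR_{s_j+}$ tend boundedly to $R_{s_j+}$, the latter by continuity of Brownian martingales. Sublinearity and (12) give $\|c_i+\hat R_{i+1}\|_i\to R_{s_j+}$ in $L^1$. Hence $\mathbb Ee_i\to0$. ∎

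## C. Proof of Proposition 1

Fix $u$ in Steps 1–4 and omit the superscripts. Write $Z_i=A_{t_{i+1}}-A_{t_i}+\Psi_{i+1}$.

**Step 1: The floor.** We show that, for admissible $\pi$,

$$\Psi_i\ge\bar\theta(t_i)\qquad(i<N).\tag{17}$$

Suppose that $s\in(t_j,t_{j+1})$, or that $s=T$ and $j=N-1$. A small window $I$ around $s$ lies in this step, at a positive distance from $t_j$. For $0<h<\theta(s)$, Lemma 1 and the Markov property give

$$\mathbb E_j\Theta(C(I)/h)\ge K^{-1}\mathbb E\,\Theta(C(I)/h)=\infty.$$

Thus $\Psi_j\ge\theta(s)$. The definition of $\theta(0)$ gives $\Psi_0\ge\theta(0)$ directly. Constant lower bounds pass to earlier indices.

Now take a finite $c\le\bar\theta(t_i)$, and let $s\ge t_i$ be the last time with $\theta(s)\ge c$. If $s$ is not an interior node, we obtain $\Psi_i\ge c$. If it is one, continuity of $\bar\theta$ at $s$ gives $\sup_{(s,T]}\theta=c$. This supremum is not attained, so it is unchanged when the finitely many nodes are removed. Again $\Psi_i\ge c$.

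This proves (17) and the case $\bar\theta(0)=\infty$. From now on, $\bar\theta(0)<\infty$. Compactness and subadditivity then give $\operatorname{ind}(A_T+\xi)<\infty$, so $\Psi_0$ is bounded uniformly in $\pi$ by Lemma B1. For $\varepsilon>0$, define the step obstacle

$$G=\varepsilon(\lfloor\bar\theta/\varepsilon\rfloor+1),\qquad \bar\theta<G\le\bar\theta+\varepsilon.$$

**Step 2: The lower bound.** Replace $V,g$ by $V\wedge k,g\wedge k$ to obtain bounded data $A^k,\xi^k$. Let $R$ solve (15) for them, and set $\Delta_i=(\hat R_i-\Psi_i-\varepsilon)_+$. By (17),

$$\hat R_i\le e_i+\max\{G(t_i),\|Z_i+\varepsilon+\Delta_{i+1}\|_i\}\le e_i+\Psi_i+\varepsilon+\|\Delta_{i+1}\|_i.$$

Lemmas B2 and B3 give $\liminf\Psi_0\ge J(A^k,\xi^k,\bar\theta)-\varepsilon$. Let $\varepsilon\downarrow0$ and $k\to\infty$. Monotone convergence yields $\liminf\Psi_0\ge J(A,\xi,\bar\theta)$, and this value is therefore finite.

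**Step 3: Uniform integrability above the floor.** Fix a small $\delta>0$. We find an integrable $\Xi\ge0$ such that, for all sufficiently fine partitions,

$$\Theta\big(Z_i/G^\delta(t_i)\big)\le\mathbb E_{i+1}\Xi\qquad(i<N).\tag{18}$$

For each $t$, choose $\delta_t\in(0,\delta/2)$ so that $I_t=[t-2\delta_t,t+2\delta_t]\cap[0,T]$ satisfies $\operatorname{ind}C(I_t)<G(t)$. Note that $G^\delta\ge G(t)$ on $I_t$. Finitely many of the intervals $(t-\delta_t,t+\delta_t)$ cover $[0,T]$, and each step of a fine partition lies in one of them.

For such a step, split the remaining cost into the battery cost, the weather cost in $I_t$, and the weather cost after $I_t$. The recursion is subadditive in the costs, and the first part is bounded. The third part, if present, starts at least $\delta_t$ after $t_{i+1}$. By Lemma 1 and $\operatorname{ind}C([0,T])<\infty$, the norm $\|\cdot\|_{i+1}$ of its total is bounded by a constant. By Lemma B1, so is its recursive utility. Applying (13) to the second part gives

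$$F_{G(t)}(Z_i)\le\mathbb E_{i+1}F_{G(t)}\big(K+C(I_t)+\kappa G(t)\big).$$

The variable on the right is integrable, because adding constants does not change the tail index. Summing over the finite cover proves (18).

**Step 4: The upper bound.** Take $h>\operatorname{ind}(A_T+\xi)$ and define the continuous process

$$S_t=F_h^{-1}\big(\mathbb E_tF_h(A_T+\xi+\kappa h)\big).$$

It does not depend on $\pi$. We have $S_t\ge A_t$, and (13) gives $S_{t_i}\ge A_{t_i}+\Psi_i$. For $L>S_0$, let $\tau$ be the first time that $S$ reaches $L$, or $\infty$ if there is none. The maximal inequality gives $\mathbb P(\tau\le T)\le F_h(S_0)/F_h(L)$, which decays at least exponentially in $L$.

Let $R$ solve (15) with the obstacle $G^\delta$ and the bounded data

$$\tilde A_t=A_{t\wedge\tau},\qquad \tilde\xi=\xi\,\mathbb I(\tau>T)+(L+1)\mathbb I(\tau\le T).$$

Then $\hat R_i\ge L+1$ on $\{\tau\le t_i\}$. Let $c_i,e_i$ be as in Lemma B3 for these data, and set

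$$\Delta_i=(\Psi_i-\hat R_i)_+\mathbb I(t_i<\tau)\in[0,L],\qquad O_i=\{t_i<\tau,\ S_{t_{i+1}}>L+1\}.$$

On $\{t_i<\tau\}\setminus O_i$ we have $Z_i\le c_i+\hat R_{i+1}+\Delta_{i+1}$. This follows from the definitions if $t_{i+1}<\tau$, and from $Z_i\le S_{t_{i+1}}\le L+1$ otherwise.

The variable $h_i=\hat R_i+e_i+\|\Delta_{i+1}\|_i$ is bounded by a constant. It dominates both $G^\delta(t_i)$ and $\|c_i+\hat R_{i+1}+\Delta_{i+1}\|_i$. By (18), on $\{t_i<\tau\}$,

$$\mathbb E_i\Theta(Z_i/h_i)\le1+\mathbb E_i[\Xi\,\mathbb I(O_i)].$$

Hence (12) gives

$$\Delta_i\le e_i+K\mathbb E_i[\Xi\,\mathbb I(O_i)]+\|\Delta_{i+1}\|_i.$$

The events $O_i$ are disjoint. On their union, $S$ increases by more than 1 within one step, so the probability of the union tends to 0. Thus $\sum_i\mathbb E[\Xi\,\mathbb I(O_i)]\to0$. Since $\Delta_N=0$, Lemmas B2 and B3 yield $\limsup\Psi_0\le J(\tilde A,\tilde\xi,G^\delta)$.

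Let $\delta\downarrow0$. Lemma B3(b), Hölder's inequality, and (16) give

$$\limsup\Psi_0\le J(\tilde A,\tilde\xi,G)\le J(A,\xi,\bar\theta)+\varepsilon+(L+1)\,\mathbb P(\tau\le T)^{1/p}.$$

Letting $L\to\infty$ and $\varepsilon\downarrow0$ proves the first limit in (8). It also proves the upper bound in the second.

**Step 5: Reduction to finitely many decisions.** Now let $\delta=T/n<\min\{Y_0,\bar Y/2\}$ for a large integer $n$. A *coarse strategy* $v$ is constant on each block $[j\delta,(j+1)\delta)$, with an $\mathcal F_{j\delta}$-measurable value $v_j\in\delta\mathbb Z\cap[0,U]$, and $v_0=0$.

Let $Y^v$ be the Skorokhod reflection in $[\delta,\bar Y]$ of the Lipschitz path $Y_0+\int_0^t(f-v)ds$. It is the storage under the control $u^v\in\mathcal A$ that equals $v$ inside this interval, $v\wedge f$ at $\delta$, and $v\vee f$ at $\bar Y$.

Given $u\in\mathcal A$ with storage $Y$, let $v_{j+1}$ be the average of $u\wedge U$ over block $j$, rounded down to $\delta\mathbb Z$. The function $\ell$ is convex, Lipschitz, nonincreasing, and zero on $[U,\infty)$. Hence, for $s\le t$,

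$$\int_0^t\ell(v)\le\int_0^t\ell(u)+K\delta,\qquad \int_s^tv\le\int_s^tu+2U\delta.$$

Suppose $Y_t^v=\delta$. Let $s$ be the last earlier time with $Y_s^v=\bar Y$, or $s=0$ if there is none. Then $Y^v_s\ge Y_s$, and

$$\int_s^t(v-u^v)_+=\delta-Y^v_s-\int_s^t(f-v)\le\delta-Y_s^v+Y_s-Y_t+2U\delta\le(1+2U)\delta.$$

There are at most $2UT/\bar Y$ passages from $\bar Y$ to $\delta$, so $\int_0^T(v-u^v)_+\le K\delta$. Since $Y^v$ never vanishes,

$$P_t:=A^u_t+K\delta-A_t^{u^v}\ge0\qquad(0\le t\le T),$$

with $K$ independent of $u$ and $\delta$. Backward induction and sublinearity give $\Psi_i^{\pi,u^v}\le\Psi_i^{\pi,u}+P_{t_i}$. Therefore

$$\inf_v\Psi_0^{\pi,u^v}\le\inf_{u\in\mathcal A}\Psi_0^{\pi,u}+K\delta.\tag{19}$$

**Step 6: The lower bound for the optimal value.** Use the truncated costs and the obstacle $G$ of Step 2, and add the decision times $j\delta$, $0<j<n$, to the dates. For each of the finitely many deterministic coarse strategies $\mathbf v$, define $R^{\mathbf v}$ by (15), except that at $s=j\delta$ we set

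$$R_s^{\mathbf v}=G(s)\vee\min_{\mathbf v'}R_{s+}^{\mathbf v'}.$$

The minimum is over those $\mathbf v'$ that agree with $\mathbf v$ before time $s$. Then $R_t^{\mathbf v}$ depends only on decisions made before $t$. Substituting a random coarse strategy $v$ for $\mathbf v$ thus gives an adapted process $R^v$, whose initial value $R_0$ does not depend on $v$.

With $c_i^v$ the truncated cost of step $i$, we claim that

$$\hat R_i^v\le e_i+\max\{G(t_i),\|c_i^v+\hat R^v_{i+1}\|_i\},$$

where $e_i$ does not depend on $v$ and $\mathbb E\sum_ie_i\to0$. If $[t_i,t_{i+1})$ contains no decision time, the relevant decisions are $\mathcal F_{t_i}$-measurable, and we sum the errors of Lemma B3(c) over $\mathbf v$. If it contains a decision time $s$, we first bound $c_i^v+\hat R^v_{i+1}$ from below by $\min_{\mathbf v'}\hat R^{\mathbf v'}_{i+1}$. This bound involves only earlier decisions and tends to $\min_{\mathbf v'}R_{s+}^{\mathbf v'}$. The last paragraph of the proof of Lemma B3 applies to it, and we again sum over $\mathbf v$. This proves the claim.

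Step 2 now applies uniformly in $v$ and gives $\liminf\inf_v\Psi_0^{\pi,u^v}\ge R_0-\varepsilon$. For the strategy that picks a minimizer at each decision time, $R^v$ solves (15) itself. Lemma B3(a) therefore gives $R_0\ge\inf_uJ(A^{u,k},\xi^k,\bar\theta)$.

By (16) and Hölder's inequality, truncation changes $J$ by at most

$$K\Big\|\int_0^T(V(s,X_s)-k)_+ds+(\xi-k)_+\Big\|_{L^{2p}},$$

uniformly in $u$. This tends to 0 as $k\to\infty$, because $C([0,T])$ has an exponential moment. Combine these bounds with (19), and let $k\to\infty$, $\varepsilon\downarrow0$, and $\delta\downarrow0$. This proves (8). ∎

## D. Proofs of Propositions 2 and 3

Write $\Gamma_t=\int_0^tV_0(X_s)ds$, and use the subscript $m$ for the stationary process. Set $\theta_0=\lim_{\delta\downarrow0}\operatorname{ind}_m(\Gamma_\delta)$. For $V=wV_0$, Lemma 1 and continuity of $w$ give $\theta(t)=w(t)\theta_0$ on $(0,T)$. They also give $\theta(T)\ge w(T)\theta_0$, with equality if $g=0$.

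By Lemma 1 and continuity of paths, the stationary process hits $x_0$ before time $\delta$ with positive probability. The strong Markov property then gives $\operatorname{ind}(\Gamma_\delta)\le\operatorname{ind}_m(\Gamma_{2\delta})$, so $\theta(0)\le w(0)\theta_0$. This proves the stated forms of $\bar\theta$ in both propositions.

**Proof of (9).** We may assume $\theta_*>0$. First let the data be bounded, and take $0<\varepsilon<\theta_*$. Let $R$ and $\tilde R$ solve (15) with the single date $T$ and the obstacles $\theta_*$ and $\varepsilon$, respectively. Lemma B3(a) gives

$$J(A,\xi,\theta_*)=R_0=J(A,\xi\vee\theta_*,\varepsilon).$$

Moreover, $R\ge\tilde R$, so (15) gives $R_0^p-\tilde R_0^p\ge\mathbb E[(\xi\vee\theta_*)^p-(\xi\vee\varepsilon)^p]$. Let $\varepsilon\downarrow0$, and remove the boundedness assumption by truncation and monotone convergence. This proves (9). The gap in (9) does not depend on $u$, and $X_T$ has a positive density, so the criterion follows. ∎

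**Proof of Proposition 3(a).** The assumption on $\Phi$ gives $\operatorname{ind}_m(Z)=\eta\mu/\sup\{c:\mathbb E_me^{cZ}<\infty\}$. We therefore study exponential moments. For the bounded potentials $c(V_0\wedge k)$, the Feynman–Kac semigroup $\mathcal T^{c,k}_t$ is self-adjoint on $L^2(m)$. Its generator has the form $c\int(V_0\wedge k)\varphi^2dm-\mathcal E(\varphi)$, for which $C_c^\infty$ is a core, by cutoff and mollification in the coordinate of Appendix A.

If $0<c<1/b(V_0)$, these forms are bounded above uniformly in $k$. Hence $\mathbb E_me^{c\Gamma_t}=\lim_k\langle1,\mathcal T_t^{c,k}1\rangle\le e^{Kt}$. This gives $\theta_0\le\eta\mu\,b(V_0)$.

Conversely, suppose $\mathbb E_me^{c\Gamma_\delta}<\infty$ for some $c,\delta>0$. Divide time into intervals of length $\delta/n$. For $j=0,\dots,n$, let $\Gamma^{(j)}$ omit the intervals whose index is $j$ modulo $n+1$. It consists of runs of length at most $\delta$, separated by gaps of length $\delta/n$. Lemma 1, applied across each gap, gives $\mathbb E_me^{c\Gamma_t^{(j)}}\le e^{K(t+1)}$.

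Since $\sum_j\Gamma^{(j)}=n\Gamma$, Hölder's inequality gives $\mathbb E_me^{c'\Gamma_t}\le e^{K(t+1)}$ with $c'=cn/(n+1)$. For $\varphi\in C_c^\infty$ with $\int\varphi^2dm=1$, Jensen's inequality for the spectral measure yields

$$\exp\Big\{t\Big(c'\int(V_0\wedge k)\varphi^2dm-\mathcal E(\varphi)\Big)\Big\}\le\langle\varphi,\mathcal T_t^{c',k}\varphi\rangle\le\|\varphi\|_\infty^2e^{K(t+1)}.$$

Letting $t\to\infty$ and then $k\to\infty$ gives $b(V_0)\le1/c'$. Letting $n\to\infty$ gives $b(V_0)\le1/c$. Thus $\theta_0\ge\eta\mu\,b(V_0)$. ∎

**Proof of Proposition 3(b).** Suppose $\theta_0<\infty$. Take a small $\delta$ and $h>\operatorname{ind}_m(\Gamma_{3\delta})$. Lemma 1 and Markov's inequality give

$$\mathbb P_m(\Gamma_\delta>x)^2\le K\,\mathbb P_m(\Gamma_{3\delta}>2x)\le Ke^{-\eta\Phi(2x/h)}.$$

Put $h'=2^{1/s-1}h$. For large $x$ we have $\frac12\Phi(2x/h)\ge\Phi(x/h')$, so $\mathbb P_m(\Gamma_\delta>x)\le Ke^{-\eta\Phi(x/h')}$. Since $\Phi(x/h'')\le(h'/h'')\Phi(x/h')$ for $h''>h'$, it follows that $\operatorname{ind}_m(\Gamma_\delta)\le h'$. Hence $\theta_0\le2^{1/s-1}\theta_0$, which forces $\theta_0=0$. ∎

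**Proof of Proposition 3(c).** Put $\chi=2r(1-a)/\sigma^2$. By (11) and Lemma 1, $\mathbb E\exp(kX_T/(1-X_T))$ is finite for $k<\chi$ and infinite for $k>\chi$. By convexity, $\eta\Phi(g(x)/h)$ is at most $(c/h)\chi x/(1-x)$ if $h>c$, and at least this quantity if $h<c$. Thus $\theta_*=c$. As $g<c$ near $x=0$, the gap in (9) is positive. ∎

## E. The Shortage Penalty

Use the coordinate $z$ of Appendix A, and put $\tilde\varphi=\varphi e^{-H}$. Up to the normalizing constant of $m$, integration by parts gives

$$\mathcal E(\varphi)=\int\Big(\tfrac12(\tilde\varphi')^2+W\tilde\varphi^2\Big)dz,\qquad \int V\varphi^2dm=\int V\tilde\varphi^2dz.$$

Here $V=(1+e^{\sigma z})^\alpha$ is bounded on left half-lines, $W$ is bounded below, and

$$W\sim\frac{r^2(1-a)^2}{2\sigma^2}e^{2\sigma z}\qquad(z\to\infty).$$

Let $b_*=\lim_{z\to\infty}V/W\in[0,\infty]$. For $b>b_*$ we have $V\le bW+K$, so $b(V)\le b_*$. Translating a fixed nonzero $\tilde\varphi$ to $+\infty$ gives $b(V)\ge b_*$. Proposition 3(a) now yields (10).

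Finally, $\mathcal Le^H=-We^H\le Ke^H$ implies $\sup_{t\le T}\mathbb Ee^{H(\Lambda_t)}<\infty$. Thus $A_T^u$ has all moments for every $\alpha$, and (16) shows that the formal value is finite. ∎
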